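\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Randomly Projected Convex Clustering with $\ell_q$ Penalties:\\
Lower Bounds, Constructions, and the Optimal Embedding Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how far the recovery guarantees of the randomly projected convex clustering model extend beyond the Euclidean fusion penalty. For $n$ points in $\R^d$ and the $\ell_2$ penalty, embedding dimension $O(\log n)$ is known to suffice. We prove that every other $\ell_q$ penalty requires polynomial dimension, even if the projected model may use an arbitrary norm as its penalty. For a fixed separation ratio $r>1$ and $n\ge 8d$, the optimal embedding dimension is
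\[
d^{\,\max\{2/q-1,\;1-1/q\}},\qquad q\in[1,\infty]\setminus\{2\},
\]
up to a factor $O(\log^4 n)$. The exponent has a phase transition at $q=3/2$, and it tends to $1/2$, not to $0$, as $q\to2$. We also determine the dependence on $r$. The lower bound uses two balanced clusters and uniform weights, while the upper bound allows any number of clusters and general weights. As a consequence, we obtain a distributional Johnson--Lindenstrauss lemma from $\ell_p^d$ into normed spaces whose dimension is optimal up to logarithmic factors at polynomially small failure probability.
\end{abstract}

\section{Introduction}

Convex clustering \citep{PDSD05,HVBJ11,LOL11} replaces the search over partitions by a strongly convex optimization problem. For data $a_1,\dots,a_n\in\R^d$, weights $w_{ij}=w_{ji}\ge0$ and a tuning parameter $\gamma\ge0$, the model is
\begin{equation}\tag{CCM}\label{CCM}
\min_{x_1,\dots,x_n\in\R^d}\ \frac12\sum_{i=1}^n\|x_i-a_i\|_2^2+\gamma\sum_{i<j}w_{ij}\|x_i-x_j\|_q ,
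\end{equation}
and two points share a cluster when their optimal $x_i$ agree. The choices $q=1,2,\infty$ are all in use \citep{HVBJ11,CL15}. Extending \citet{PDJB17}, \citet{STY21} proved for every $q$ that (\ref{CCM}) recovers a hidden partition for all $\gamma$ in an explicit interval $[\gamma_{\min},\gamma_{\max})$. Its endpoints depend on distances in the dual norm $\ell_p$, where $1/p+1/q=1$.

To reduce the cost of a large $d$, \citet{WYMZS25} proposed solving the model on randomly projected data $\Pi a_i\in\R^m$. For $q=2$ and any fixed ratio $r=\gamma_{\max}/\gamma_{\min}>1$, they deduced from the Johnson--Lindenstrauss (JL) lemma \citep{JL84} that $m=O(\log n)$ preserves perfect recovery. They state the model for all $q$, and the recovery theorem they use holds for all $q$, but their analysis covers only $q=2$. Here we determine what is possible for the other values.

It is not enough to study a projected model with the same $\ell_q$ penalty. The projected problem stays convex under any norm, and a norm designed together with $\Pi$ can do much better. We therefore allow every random matrix and every penalty norm.

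Two lines of earlier work bear on this question. From the side of metric embeddings, \citet{CS02} ruled out linear dimension reduction in $\ell_1$. \citet{LMN05} found $O(d)$ points of $\ell_p^d$ on which every linear map into Hilbert space has distortion at least $d^{|1/p-1/2|}$. By John's theorem, a linear map of constant distortion into any normed space then needs dimension $\Omega(d^{|1-2/p|})$. To our knowledge, this is the best previous bound for arbitrary target norms. Oblivious maps whose target is again $\ell_p$, $1\le p<2$, were studied by \citet{WW19} and \citet{LWY21}. From the side of sketching, the $\ell_p$ norm can be estimated with high probability from logarithmically many linear measurements if $p\le2$ \citep{I06}, and from $d^{1-2/p}$ measurements, up to logarithms, if $p>2$ \citep{IW05,GW18}. These estimators use nonconvex operations such as medians, so they do not supply a fusion penalty.

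Neither line gives the answer for all $q$. Our contributions are the following.
\begin{enumerate}
\item We prove that, for fixed $r$ and every $q\ne2$, perfect recovery needs $m=\Omega(d^{1/p})$. This exceeds $d^{|1-2/p|}$ by a polynomial factor for all $3/2<q<\infty$, $q\neq 2$. It concerns the actual solution of the projected model, for all $\gamma$ at once.
\item We construct a random projection and a penalty that attain $m=d^{\max\{1/p,\,1-2/p\}}$ up to logarithms, for every $r>1$. The upper and lower bounds also match when $r$ grows with $d$.
\item We deduce the optimal dimension, up to logarithms, in the distributional JL lemma for $\ell_p$ with normed targets. Requiring the estimator to be a norm costs a polynomial factor exactly when $p<3$ and $p\ne2$.
\end{enumerate}

Section~\ref{sec:prelim} fixes the setting and collects the tools. Section~\ref{sec:main} states the main theorem and proves the lower and upper bounds in turn. Section~\ref{sec:concl} discusses what remains open.

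\section{Preliminaries}\label{sec:prelim}

This section describes the instances and projected models that we consider, and then records conditions for recovery and some probabilistic estimates.

\subsection{Problem Settings}

An \emph{instance} consists of points $a_1,\dots,a_n\in\R^d$ (repetitions are allowed), weights $w_{ij}$, and a hidden partition $I_1,\dots,I_K$ of $[n]=\{1,\dots,n\}$ with $K\ge2$. Table~\ref{tab} lists the notation.

\begin{table}[ht]
\centering
\caption{Notation.}\label{tab}
\smallskip
\begin{tabular}{c|l}
\hline
Notation & Definition\\ \hline
$p,\ \Delta,\ D$ & $1/p+1/q=1$, \quad $\Delta=|1/p-1/2|$, \quad $D=d^{\Delta}$\\
$n_\alpha,\ a^{(\alpha)}$ & size and centroid of cluster $\alpha$\\
$w_i^{(\beta)},\ w^{(\alpha,\beta)}$ & $\sum_{j\in I_\beta}w_{ij}$, \quad $\sum_{i\in I_\alpha}w_i^{(\beta)}$\\
$\bar w^{(\alpha)}$ & $n_\alpha^{-1}\sum_{\beta\ne\alpha}w^{(\alpha,\beta)}$\\
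$\mu_{ij}^{(\alpha)}$ & $\sum_{\beta\ne\alpha}|w_i^{(\beta)}-w_j^{(\beta)}|$\\
$e_i,\ x_S$ & coordinate vector; $x$ with the entries outside $S$ set to zero\\
$\Psi^\circ$ & the dual of a norm $\Psi$\\ \hline
\end{tabular}
\end{table}

As in \citet{STY21}, all instances satisfy the next assumption.

\begin{assumption}
The centroids are distinct, and $n_\alpha w_{ij}>\mu_{ij}^{(\alpha)}$ for all distinct $i,j\in I_\alpha$ and all $\alpha$.
\end{assumption}

With the convention that a positive number divided by zero is $\infty$, set
\[
\gamma_{\min}=\max_\alpha\max_{i\ne j\in I_\alpha}\frac{\|a_i-a_j\|_p}{n_\alpha w_{ij}-\mu_{ij}^{(\alpha)}},
\qquad
\gamma_{\max}=\min_{\alpha<\beta}\frac{\|a^{(\alpha)}-a^{(\beta)}\|_p}{\bar w^{(\alpha)}+\bar w^{(\beta)}} .
\]
For $r>1$, an instance is \emph{$r$-separated} if $r\gamma_{\min}\le\gamma_{\max}$. Given $\Pi\in\R^{m\times d}$ and a norm $\Psi$ on $\R^m$, the projected model keeps the weights and solves
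\begin{equation}\tag{RPCCM}\label{RP}
\min_{\hat x_1,\dots,\hat x_n\in\R^m}\ \frac12\sum_{i=1}^n\|\hat x_i-\Pi a_i\|_2^2+\gamma\sum_{i<j}w_{ij}\Psi(\hat x_i-\hat x_j).
\end{equation}
It achieves \emph{perfect recovery} if its solution has $\hat x_i=\hat x_j$ exactly when $i$ and $j$ lie in the same $I_\alpha$.

\begin{definition}
A \emph{scheme} of dimension $m\ge1$ is a random pair $(\Pi,\Psi)$ whose law may depend on $q,n,d,r$, but not on the instance. It is \emph{valid} if, for each $r$-separated instance of $n$ points in $\R^d$, with probability at least $1/2$ there is some $\gamma\ge0$ at which (\ref{RP}) achieves perfect recovery. We write $m_q^*(n,d,r)$ for the least dimension of a valid scheme.
\end{definition}

Throughout, $N$ denotes the seminorm $N(x)=\Psi^\circ(\Pi x)$ on $\R^d$.

\subsection{Recovery Conditions for an Arbitrary Penalty Norm}

The first lemma is Theorem~5 of \citet{STY21} with a general norm in place of $\ell_q$. We include their argument to show that it needs no other property of the penalty.

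\begin{lemma}\label{lem:suff}
The model (\ref{RP}) achieves perfect recovery at $\gamma>0$ if, for all distinct $i,j\in I_\alpha$ and all $\alpha\ne\beta$,
\[
N(a_i-a_j)\le\gamma\big(n_\alpha w_{ij}-\mu^{(\alpha)}_{ij}\big),\qquad
N(a^{(\alpha)}-a^{(\beta)})>\gamma\big(\bar w^{(\alpha)}+\bar w^{(\beta)}\big).
\]
\end{lemma}

\begin{proof}
Let $(y_\alpha)$ minimize $\frac12\sum_\alpha n_\alpha\|y_\alpha-\Pi a^{(\alpha)}\|_2^2+\gamma\sum_{\alpha<\beta}w^{(\alpha,\beta)}\Psi(y_\alpha-y_\beta)$. There are $z_{\alpha\beta}=-z_{\beta\alpha}\in\partial\Psi(y_\alpha-y_\beta)$ with $n_\alpha(\Pi a^{(\alpha)}-y_\alpha)=\gamma\sum_{\beta\ne\alpha}w^{(\alpha,\beta)}z_{\alpha\beta}$. Subgradients of $\Psi$ lie in the unit ball of $\Psi^\circ$. Hence $\Psi^\circ(\Pi a^{(\alpha)}-y_\alpha)\le\gamma\bar w^{(\alpha)}$, and the $y_\alpha$ are distinct.

For $i\in I_\alpha$, put $c_i=\Pi a_i-y_\alpha-\gamma\sum_{\beta\ne\alpha}w_i^{(\beta)}z_{\alpha\beta}$. Then $\sum_{i\in I_\alpha}c_i=0$ and $\Psi^\circ(c_i-c_j)\le\gamma n_\alpha w_{ij}$ within $I_\alpha$. Take $z_{ij}=(c_i-c_j)/(\gamma n_\alpha w_{ij})\in\partial\Psi(0)$ within $I_\alpha$, and $z_{ij}=z_{\alpha\beta}$ for $i\in I_\alpha$, $j\in I_\beta$. We obtain $\Pi a_i-y_\alpha=\gamma\sum_{j\ne i}w_{ij}z_{ij}$, which is the optimality condition for $\hat x_i=y_\alpha$.
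\end{proof}

We also need a converse. For the Euclidean penalty, sharper statements of this kind are due to \citet{NM21} and \citet{DM24}.

\begin{lemma}\label{lem:nec}
Let $K=2$ and $w_{ij}=1$. If (\ref{RP}) achieves perfect recovery at some $\gamma\ge0$, then $N(a^{(1)}-a^{(2)})>\frac12N(a_i-a_j)$ whenever $i$ and $j$ lie in the same cluster.
\end{lemma}

\begin{proof}
Optimality gives $\Pi a_i-\hat x_i=\gamma\sum_{j\ne i}z_{ij}$ with $z_{ij}=-z_{ji}\in\partial\Psi(\hat x_i-\hat x_j)$. Thus $N(a_i-a_j)\le2\gamma n$ within a cluster. Let $v\ne0$ be the value of $\hat x$ on $I_1$ minus its value on $I_2$, and let $z\in\partial\Psi(v)$ be the average of $z_{ij}$ over $I_1\times I_2$. Averaging over each cluster gives $\Pi(a^{(1)}-a^{(2)})=v+\gamma nz$. The inner product of this vector with $v$ is $\|v\|_2^2+\gamma n\Psi(v)>\gamma n\Psi(v)$. Therefore $N(a^{(1)}-a^{(2)})>\gamma n$.
\end{proof}

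\subsection{Probabilistic Tools}

Besides the Paley--Zygmund and Gaussian Poincar\'e inequalities, we use four known facts.
\begin{enumerate}
\item[(T1)] \emph{Sudakov--Fernique} \citep[Theorem 7.2.11]{V18}. If finite centered Gaussian processes satisfy $\E(X_s-X_t)^2\le\E(Y_s-Y_t)^2$ for all $s,t$, then $\E\max_tX_t\le\E\max_tY_t$.
\item[(T2)] \emph{Bernstein} \citep[Theorem 2.8.4]{V18}. For independent centered $X_i$ with $|X_i|\le b$ and total variance at most $V$, we have $\Prob(|\sum X_i|\ge t)\le2\exp(-t^2/(2V+2bt/3))$.
\item[(T3)] \emph{Fuk--Nagaev} \citep[Corollary 1.8]{N79}. For independent centered $X_i$ with total variance at most $V$ and $2\le p<\infty$, we have $\Prob(|\sum X_i|\ge t)\le C_pt^{-p}\sum\E|X_i|^p+2\exp(-c_pt^2/V)$.
\item[(T4)] \emph{Gaussian embeddings.} Let $1\le s\le2$ and $0<\eta<1/2$. A suitably scaled Gaussian matrix $G$ with $l=\lceil C\log(1/\eta)\rceil$ rows satisfies $\|x\|_2\le\|Gx\|_s\le2\|x\|_2$ with probability at least $1-\eta$, for each $x$. This is Gaussian concentration for $\|\cdot\|_s$ on $\R^l$, which is $l^{1/s-1/2}$-Lipschitz and has mean at least $\sqrt{2/\pi}\,l^{1/s}$.
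\end{enumerate}

\section{The Optimal Embedding Dimension}\label{sec:main}

Put $\rho=\max\{1,D/r\}$ and define
\begin{equation}\label{eq:M}
M=\begin{cases}
\rho^{2/(2-p)}, & 1\le p<2,\\[2pt]
\rho^2+r^{-1}\rho^{2/(p-2)}, & 2<p\le\infty .
\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Let $q\in[1,\infty]\setminus\{2\}$, $\epsilon>0$, $r\ge1+\epsilon$ and $n\ge8d$. Then
\[
c\,M\ \le\ m^*_q(n,d,r)\ \le\ C\,M\log^4n ,
\]
where $c>0$ depends only on $q$, and $C$ only on $q$ and $\epsilon$. The lower bound holds even for schemes that are valid only on instances with uniform weights and two clusters of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. The scheme for the upper bound succeeds with probability at least $1-1/n$, simultaneously for all finite positive $\gamma\in[r\gamma_{\min},\gamma_{\max}]$.
\end{theorem}

Since $D^{2/|p-2|}=d^{1/p}$, for fixed $r$ the quantity $M$ has order $d^{\max\{2/q-1,\,1-1/q\}}$.

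\subsection{Hard Instances and a First Lower Bound}

We begin by turning validity into a property of the seminorm $N$.

\begin{lemma}\label{lem:test}
Let $1\le s\le n/4$. Let $x_1,\dots,x_s,y$ be random unit vectors of $\ell_p^d$, with any joint law. Every valid scheme has a realization $N$ such that
\begin{equation}\label{eq:test}
\Prob_{x,y}\Big[\,5rN(y)>\max_{j\le s}N(x_j)\Big]\ge\frac12 .
\end{equation}
\end{lemma}

\begin{proof}
First fix the vectors. Let one cluster consist of the points $\pm x_j$, padded with copies of $0$ to size $\lfloor n/2\rfloor$. Let the other consist of the points $5ry\pm x_j$, padded with copies of $5ry$ to size $\lceil n/2\rceil$. With uniform weights, $\gamma_{\min}\le2/\lfloor n/2\rfloor\le5/n$ and $\gamma_{\max}=5r/n$, so the instance is $r$-separated. By Lemma~\ref{lem:nec}, the event in (\ref{eq:test}) has probability at least $1/2$ over the scheme. Now average over the vectors and apply Fubini's theorem.
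\end{proof}

The next proposition adapts the argument of \citet{LMN05}. A norm is \emph{$\Lambda$-Euclidean} if it lies between some Euclidean norm and $\Lambda$ times that norm. This property passes to the dual.

\begin{proposition}\label{prop:euclid}
Let $p\ne2$ and $n\ge\max\{4d,48\}$. If the penalty of a valid scheme is always $\Lambda$-Euclidean, then $\Lambda\ge D/(16r)$. In particular, every valid scheme has $m\ge(D/(16r))^2$.
\end{proposition}

\begin{proof}
Each realization has a matrix $U$ with $\|Ux\|_2\le N(x)\le\Lambda\|Ux\|_2$. A uniform sign vector $\xi$ satisfies $\E\|U\xi\|_2^2=\|U\|_F^2$ and $\E\|U\xi\|_2^4\le3\|U\|_F^4$.

If $p<2$, apply Lemma~\ref{lem:test} with $x_j=e_j$ for $j\le d$ and $y=d^{-1/p}\xi$. As $\max_jN(e_j)\ge\|U\|_F/\sqrt d$, the event in (\ref{eq:test}) implies $\|U\xi\|_2>D\|U\|_F/(5r\Lambda)$. Markov's inequality gives $(5r\Lambda/D)^2\ge1/2$.

If $p>2$, let $x_1,\dots,x_{12}$ be independent copies of $d^{-1/p}\xi$, and let $y=e_i$ with $i$ uniform. By Paley--Zygmund, $\max_jN(x_j)\ge d^{-1/p}\|U\|_F/2$ except with probability at most $(13/16)^{12}<0.1$. Since $\E\|Ue_i\|_2^2=\|U\|_F^2/d$, Markov's inequality gives $(10r\Lambda/D)^2\ge0.4$.

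Both cases yield $\Lambda\ge D/(16r)$. By John's theorem, every norm on $\R^m$ is $\sqrt m$-Euclidean.
\end{proof}

\begin{remark}
This explains why we let the penalty vary. A Euclidean penalty fails in every dimension when $r<D/16$. The $\ell_q$ norm on $\R^m$ is $m^\Delta$-Euclidean, so keeping the original penalty forces $m\ge d/(16r)^{1/\Delta}$, which is linear in $d$. For $1<q<\infty$, Theorem~\ref{thm:main} shows that a different penalty saves a power of $d$.
\end{remark}

\subsection{A Lower Bound from Convexity}

Let $g$ be a standard Gaussian vector in $\R^d$, and let $S$ contain each coordinate independently with probability $\delta$. Passing from $g$ to $g_S$ multiplies the $\ell_p$ norm by about $\delta^{1/p}$. We show that it multiplies any low-rank seminorm by about $\delta^{1/2}$, up to an error controlled by the rank and by the values $N(e_i)$. A cluster that contains all $\pm e_i$ keeps this error small.

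Sparse and dense Gaussian vectors were also compared by \citet{WW19} for $\ell_p$ targets, and Gaussian comparison with an additive error appears in \citet{C05}. For a fixed realization $N$ and $S\subseteq[d]$, write $W(S)=\E_gN(g_S)$.

\begin{lemma}\label{lem:compare}
Let $0<\delta\le1$ and $R_0=\max_iN(e_i)$. With probability at least $0.99$ over $S$,
\[
W(S)\le3\sqrt\delta\,W([d])+22mR_0
\qquad\text{and}\qquad
\sqrt\delta\,W([d])\le3W(S)+22mR_0 .
\]
\end{lemma}

\begin{proof}
If $R_0=0$ then $N=0$, so we may assume $R_0=1$. The set $T=\{\Pi^\top z:\Psi(z)\le1\}$ is convex and symmetric, has dimension at most $m$, and satisfies $N(x)=\max_{t\in T}\langle t,x\rangle$. In particular $T\subseteq[-1,1]^d$. By the volume bound, there is $T_0\subseteq T$ with $|T_0|\le5^m$ and $T\subseteq T_0+\frac12T$. Hence
\begin{equation}\label{eq:net}
\tfrac12N(x)\le\max_{t\in T_0}\langle t,x\rangle\le N(x).
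\end{equation}

Fix $v\in T_0-T_0$. The variable $Y=\|v_S\|_2^2/4$ is a sum of independent $[0,1]$-valued variables and has mean $\lambda=\delta\|v\|_2^2/4$. So $\E e^Y\le e^{2\lambda}$ and $\E e^{-Y}\le e^{-\lambda/2}$, and $\lambda/2-9m\le Y\le2\lambda+9m$ except with probability at most $2e^{-9m}$. Since $2\cdot25^me^{-9m}<0.01$, with probability at least $0.99$ all such $v$ satisfy
\begin{equation}\label{eq:incr}
\|v_S\|_2^2\le2\delta\|v\|_2^2+72m,\qquad \delta\|v\|_2^2\le2\|v_S\|_2^2+72m .
\end{equation}

Fix such an $S$, and let $(g'_t)_{t\in T_0}$ be further independent standard Gaussians. By the first inequality in (\ref{eq:incr}), the increments of $\langle t,g_S\rangle$ on $T_0$ are dominated by those of $\sqrt{2\delta}\langle t,g\rangle+6\sqrt m\,g'_t$. From (T1) and (\ref{eq:net}),
\[
\tfrac12W(S)\le\sqrt{2\delta}\,W([d])+6\sqrt m\sqrt{2m\log5}\le\sqrt{2\delta}\,W([d])+11m .
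\]
This proves the first claim. Comparing $\sqrt\delta\langle t,g\rangle$ with $\sqrt2\langle t,g_S\rangle+6\sqrt m\,g'_t$ proves the second.
\end{proof}

The next lemma passes from expectations to unit vectors.

\begin{lemma}\label{lem:unit}
Let $1\le p\le3$. For a fixed nonempty $S$, put $h_S=g_S/\|g_S\|_p$ and $\omega(S)=|S|^{-1/p}W(S)$. Then
\[
\Prob\big[N(h_S)\le40000\,\omega(S)\big]\ge0.98,\qquad
\Prob\big[N(h_S)\ge\omega(S)/96\big]\ge1/24 .
\]
\end{lemma}

\begin{proof}
We may assume $W(S)>0$. We have $\Prob(|g_i|\le1/200)\le0.004$. By Markov's inequality, with probability at least $0.99$ at least half of the entries in $S$ exceed $1/200$ in absolute value, and then $\|g_S\|_p\ge|S|^{1/p}/400$. Also $N(g_S)\le100W(S)$ with probability at least $0.99$. This gives the first claim.

With $T$ as above, $g\mapsto N(g_S)$ has Lipschitz constant $\max_{t\in T}\|t_S\|_2\le\sqrt{\pi/2}\,W(S)$. The Poincar\'e inequality gives $\E N(g_S)^2\le3W(S)^2$, so $N(g_S)\ge W(S)/2$ with probability at least $1/12$ by Paley--Zygmund. Finally $\E\|g_S\|_p\le2|S|^{1/p}$, so $\|g_S\|_p>48|S|^{1/p}$ with probability at most $1/24$.
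\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0\ge1$ with the following property. Let $p\in[1,3]\setminus\{2\}$ and $n\ge8d$, and suppose that $k:=(D/(C_0r))^{1/\Delta}\ge400$. Then every valid scheme has
\[
m\ge k^{1/p}\quad\text{if }p<2,\qquad\qquad m\ge\frac{k^{1/p}}{C_0r}\quad\text{if }p>2 .
\]
\end{theorem}

\begin{proof}
Draw $S$ with density $\delta=k/d=(C_0r)^{-1/\Delta}$, and put $h_\emptyset=e_1$. Take $x_j=e_j$ for $j\le d$. Given $S$, draw the remaining vectors independently, as follows.
\begin{itemize}
\item If $p<2$, then $x_{d+1},\dots,x_{2d}$ are copies of $h_S$, and $y$ is a copy of $h_{[d]}$.
\item If $p>2$, then $x_{d+1},\dots,x_{2d}$ are copies of $h_{[d]}$, and $y$ is a copy of $h_S$.
\end{itemize}
Fix a realization $N$ from Lemma~\ref{lem:test}, and let $R=\max_{j\le2d}N(x_j)\ge R_0$.

With probability at least $0.95$, all of the following hold: the conclusions of Lemma~\ref{lem:compare}; the bounds $k/2\le|S|\le2k$; the upper estimate of Lemma~\ref{lem:unit} for $y$; and its lower estimate for at least one of $x_{d+1},\dots,x_{2d}$. Indeed, the failure probabilities are at most $0.01$, $4/k$, $0.02$ and $(23/24)^d$, and $d\ge k\ge400$. So there is an outcome on which these hold together with $5rN(y)>R$. Fix it. Below, $\lesssim$ hides absolute constants that do not depend on $C_0$.

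If $p<2$, then $W(S)\lesssim k^{1/p}R$, and hence
\[
N(y)\lesssim d^{-1/p}W([d])\lesssim d^{-1/p}\delta^{-1/2}(k^{1/p}+m)R=\delta^\Delta(1+mk^{-1/p})R .
\]
If $p>2$, then $W([d])\lesssim d^{1/p}R$, and hence
\[
N(y)\lesssim k^{-1/p}W(S)\lesssim k^{-1/p}(\sqrt\delta\,d^{1/p}+m)R=\delta^\Delta(1+C_0r\,mk^{-1/p})R .
\]
Recall that $\delta^\Delta=1/(C_0r)$. Choose $C_0$ to be at least ten times the implied constants. Then $R<5rN(y)\le\frac R2(1+mk^{-1/p})$ in the first case, and $R<\frac R2(1+C_0r\,mk^{-1/p})$ in the second. These force $R>0$ and the stated bounds.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Since $m\ge1$, we may assume that $\rho$ exceeds any constant depending on $q$. Then $\rho=D/r$, $k\ge400$ and $n\ge48$. We have $k^{1/p}=(\rho/C_0)^{2/|p-2|}$. For $p<2$, apply Theorem~\ref{thm:lower}. For $2<p\le3$, combine it with Proposition~\ref{prop:euclid}. For $p>3$, we have $M\le2\rho^2$, and Proposition~\ref{prop:euclid} suffices. Only the instances in Lemma~\ref{lem:test} were used.
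\end{proof}

\subsection{A Convex Estimator of the $\ell_p$ Norm}

We now show that convexity costs no more than this. As in \citet{IW05}, we sample the coordinates at geometrically spaced rates. To keep the estimator convex, we split $|s|^p$ into convex pieces, one for each scale, and estimate each piece by a plain average.

In this subsection, $1<p<\infty$, $p\ne2$, $0<\eta<1/2$ and $L=\log(ed/\eta)$. If $p<2$, we set $\nu=1$ and call $x$ \emph{admissible} when $\|x\|_p\le1$. If $p>2$, we fix $\nu\in(0,1]$ and $\sigma\in[1,2\sqrt d]$, and call $x$ \emph{admissible} when $\|x\|_p\le1$ and $\|x\|_2\le\sigma$.

\begin{proposition}\label{prop:est}
Let $0<\epsilon'<1$. There are a random matrix $\Theta\in\{0,\pm1\}^{m_0\times d}$ and an even, convex, coercive function $F:\R^{m_0}\to[0,\infty)$ with $F(0)=0$ and
\[
m_0\le C_{p,\epsilon'}\cdot\begin{cases}L^3d^{1/p},&p<2,\\ L^4\big(\sigma^2+\nu\sigma^{2/(p-2)}\big),&p>2,\end{cases}
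\]
such that, for each admissible $x$, the following hold with probability at least $1-\eta$:
\begin{enumerate}
\item[(i)] $F(\Theta x)\ge\|x\|_p^p-\epsilon'$;
\item[(ii)] if $\|x\|_\infty\le\nu$, then $F(\Theta x)\le\|x\|_p^p+\epsilon'$.
\end{enumerate}
\end{proposition}

\begin{proof}
We take $\zeta\in(0,1/(p+2))$ small in terms of $p,\epsilon'$, and then $B\ge1$ large in terms of $p,\zeta$. In this proof, $C$ and $c$ depend on $p,\zeta$, but not on $B$.

\medskip\noindent\emph{Step 1: the construction.} For $\tau\in2^{\mathbb Z}$, define
\[
\varphi_\tau(s)=p(p-1)\int_\tau^{2\tau}(|s|-t)_+\,t^{p-2}\,dt,
\qquad\text{so that}\qquad\sum_{\tau\in2^{\mathbb Z}}\varphi_\tau(s)=|s|^p .
\]
Each $\varphi_\tau$ is even, convex and coercive, and vanishes on $[-\tau,\tau]$. It is $C\tau^{p-1}$-Lipschitz, and its derivative is $C\tau^{p-2}$-Lipschitz. Set
\[
u=(\zeta/d)^{1/p},\quad \pi_\tau=\frac{\tau^p}{BL}\quad(p<2);
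\qquad
u=(\zeta/\sigma^2)^{1/(p-2)},\quad\pi_\tau=\frac{\tau^2}{BL\sigma^2}\quad(p>2).
\]
Every admissible $x$ has $\sum_{|x_i|<u}|x_i|^p\le\zeta$. Choose $\vartheta\in(0,1)$ with $p(2\vartheta)^{p-1}=\zeta$, and let $\mathcal L=2^{\mathbb Z}\cap[\vartheta u,1]$. Then $|\mathcal L|\le CL$.

For each $\tau\in\mathcal L$, the matrix $\Theta$ has
\[
m_\tau=\big\lceil BL^2\tau^{p-1}(\tau+\nu)/\pi_\tau\big\rceil
\]
rows, whose entries equal $\pm1$ with probability $\pi_\tau/2$ each and $0$ otherwise. All entries are independent. Define
\[
F(z)=\sum_{\tau\in\mathcal L}\frac1{m_\tau\pi_\tau}\sum_{j=1}^{m_\tau}\varphi_\tau(z_{\tau j}).
\]
For $p<2$, we have $m_\tau\le1+2B^2L^3/\tau$ and $\sum_{\mathcal L}1/\tau\le Cd^{1/p}$. For $p>2$, we have $m_\tau\le1+B^2L^3\sigma^2(1+\nu\tau^{p-3})$. Here $\tau^{p-3}\le1$ if $p\ge3$, and $\sigma^2\tau^{p-3}\le C\sigma^2u^{p-3}\le C\sigma^{2/(p-2)}$ if $p<3$. This gives the stated bounds on $m_0=\sum m_\tau$ once $B$ is fixed. It also gives $m_0\le B^2e^{CL}$.

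\medskip\noindent\emph{Step 2: a row is rarely large.} Fix an admissible $x$ and a row $\theta$ of level $\tau$. Write $Z_J=\sum_{i\in J}\theta_ix_i$, $Z=Z_{[d]}$, and
\[
\chi_\tau=\max_{J\subseteq[d]}\Prob(|Z_J|>\zeta\tau),\qquad
Q_\tau=\tau^{p-2}\sum_i\min\{x_i^2,\tau|x_i|\}.
\]
We claim that
\begin{equation}\label{eq:chi}
\chi_\tau\le\frac C{BL},\qquad\chi_\tau Q_\tau\le\frac C{BL}.
\end{equation}
For $p<2$, conditioning on the support of $\theta$ gives $\E|Z_J|^p\le\E(\sum_i\theta_i^2x_i^2)^{p/2}\le\pi_\tau$. Also $Q_\tau\le\|x\|_p^p\le1$. Markov's inequality then gives (\ref{eq:chi}). For $p>2$, the variance of $Z_J$ is at most $\pi_\tau\sigma^2=\tau^2/(BL)$, which gives the first bound. By (T3) and $\sigma^2\le4d\le4e^L$, for large $B$,
\[
\chi_\tau Q_\tau\le\big(C\pi_\tau\tau^{-p}+2e^{-cBL}\big)\tau^{p-2}\sigma^2\le\frac C{BL}.
\]

\medskip\noindent\emph{Step 3: the mean from above.} Put $\psi(z,s)=\frac12[\varphi_\tau(z+s)+\varphi_\tau(z-s)]-\varphi_\tau(z)$. Adding one coordinate at a time, we find
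\[
\E\varphi_\tau(Z)=\pi_\tau\sum_{i=1}^d\E\,\psi(Z_{[i-1]},x_i).
\]
The Lipschitz bounds give $\psi(z,s)\le C\tau^{p-2}\min\{s^2,\tau|s|\}$ for all $z$. If $|z|\le\zeta\tau$, then
\[
\psi(z,s)\le\varphi_\tau(|s|+\zeta\tau)\le\varphi_\tau\big(s/(1-\zeta)\big),
\]
because the middle term vanishes unless $\tau<|s|/(1-\zeta)$. Summing over $i$ and $\tau$ and using (\ref{eq:chi}),
\begin{equation}\label{eq:up}
\E F(\Theta x)\le(1-\zeta)^{-p}\|x\|_p^p+C\sum_{\tau\in\mathcal L}\chi_\tau Q_\tau\le(1-\zeta)^{-p}\|x\|_p^p+\zeta .
\end{equation}

\medskip\noindent\emph{Step 4: a truncated mean from below.} Let $\kappa=B^{-1/3}/L$. Obtain $\widetilde F\le F(\Theta x)$ by replacing each of the $m_0$ summands $\varphi_\tau((\Theta x)_{\tau j})/(m_\tau\pi_\tau)$ by its minimum with $\kappa$. For large $B$,
\begin{equation}\label{eq:cap}
\frac{\varphi_\tau(s)}{m_\tau\pi_\tau}\le\frac{C|s|}{BL^2(\tau+\nu)}\le\kappa
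\qquad\text{whenever }|s|\le\sqrt B\,L(\tau+\nu).
\end{equation}
Fix $\tau$, and let $J=\{i:|x_i|\le\tau\}$. Admissibility gives $\pi_\tau|J^c|\le1/(BL)$. For $i\notin J$, consider the event that $\theta_i$ is the only nonzero entry of $\theta$ outside $J$ and that $|Z_J|\le\zeta\tau$. These events are disjoint, and each has probability at least $(1-\zeta)\pi_\tau$ by (\ref{eq:chi}). On the $i$th event, $|Z|\ge(1-\zeta)|x_i|$. If $|x_i|\le\tau/\vartheta$, then (\ref{eq:cap}) applies to $s=(1-\zeta)x_i$. Therefore
\[
\E\widetilde F\ge(1-\zeta)\sum_i\ \sum_{\tau\in\mathcal L,\ \tau\ge\vartheta|x_i|}\varphi_\tau\big((1-\zeta)x_i\big),
\]
where the terms with $|x_i|\le\tau$ are zero. Suppose $|x_i|\ge u$. Then the inner sum includes every nonzero dyadic term with $\tau\ge\vartheta|x_i|$. The dyadic terms with $\tau<\vartheta|x_i|$ total at most $p(2\vartheta)^{p-1}|x_i|^p=\zeta|x_i|^p$. So the inner sum is at least $((1-\zeta)^p-\zeta)|x_i|^p$, and
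\begin{equation}\label{eq:low}
\E\widetilde F\ge\|x\|_p^p-(p+3)\zeta .
\end{equation}

\medskip\noindent\emph{Step 5: concentration.} The summands of $\widetilde F$ are independent and lie in $[0,\kappa]$. By (\ref{eq:up}), their total variance is at most $C\kappa$. Thus (T2) gives
\[
\Prob\big(|\widetilde F-\E\widetilde F|>\zeta\big)\le2e^{-cB^{1/3}L}\le\eta/2 .
\]
Together with (\ref{eq:low}), this proves (i) for small $\zeta$.

If $\|x\|_\infty\le\nu$, then $Z$ has summands bounded by $\nu$ and variance at most $(\tau+\nu)^2$. By (T2), $\Prob(|Z|>\sqrt BL(\tau+\nu))\le2e^{-3\sqrt BL/8}$. Since $m_0\le B^2e^{CL}$, a union bound and (\ref{eq:cap}) show that $F(\Theta x)=\widetilde F$ except with probability $\eta/2$. Now (\ref{eq:up}) proves (ii) for small $\zeta$.
\end{proof}

\subsection{Cluster Recovery Guarantees at the Optimal Dimension}

A sublevel set of $F$ yields the norm that we need.

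\begin{theorem}\label{thm:DJL}
Let $p\in[1,\infty]\setminus\{2\}$, $r\ge1+\epsilon$ and $0<\eta<1/2$. There are $m\le C_{p,\epsilon}M\log^4(ed/\eta)$, a norm $\|\cdot\|_Y$ on $\R^m$, and a random $\Pi\in\R^{m\times d}$ such that, for every $x\ne0$,
\begin{equation}\label{eq:DJL}
\Prob\big[\,\|x\|_p<\|\Pi x\|_Y\le r\|x\|_p\,\big]\ge1-\eta .
\end{equation}
\end{theorem}

\begin{proof}
It suffices to obtain failure probability $3\eta$, and we may assume $\|x\|_p=1$. For finite $p$, put $\epsilon'=(1-(1+\epsilon)^{-p})/3$, so that $r^{-p}+\epsilon'\le1-2\epsilon'$.

\medskip\noindent\emph{Case 1: $2<p<\infty$.} Apply Proposition~\ref{prop:est} with $\sigma=2\rho$ and $\nu=1/r$, and take $G$ from (T4) with $s=2$. Let $\Pi x=(\Theta x,Gx)$, which has dimension $O(ML^4)$. Let $\|\cdot\|_Y$ have as its unit ball the symmetric convex body
\[
\mathcal C=\{(z,z'):F(z)\le1-2\epsilon',\ \|z'\|_2\le2\rho\}.
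\]
Outside an event of probability $3\eta$, we argue as follows. The vector $x/r$ is admissible, with $\|x/r\|_2\le D/r\le\rho$ and $\|x/r\|_\infty\le\nu$. Hence $\Pi x/r\in\mathcal C$ by (ii) and (T4). If $\|x\|_2>2\rho$, then $\|Gx\|_2>2\rho$. Otherwise $x$ is admissible, and $F(\Theta x)\ge1-\epsilon'$ by (i). Either way $\Pi x\notin\mathcal C$.

\medskip\noindent\emph{Case 2: $r<8$, and $p<2$ or $p=\infty$.} Here $D\le8\rho$. For $p\in\{1,\infty\}$, take $\Pi=I$ and $\|\cdot\|_Y=r\|\cdot\|_p$, so that $m=D^2\le64M$. For $1<p<2$, take $\Pi=\Theta$ and the unit ball $\{F\le1-2\epsilon'\}$. Applying (ii) to $x/r$ and (i) to $x$ proves (\ref{eq:DJL}), with $m=O(L^3d^{1/p})=O(ML^3)$.

\medskip\noindent\emph{Case 3: $r\ge8$, and $p<2$ or $p=\infty$.} Put $b=\lfloor(r/8)^{1/\Delta}\rfloor$, and split $[d]$ into $k=\lceil d/b\rceil=O(\rho^{1/\Delta})$ blocks of size at most $b$. The $\ell_p$ sum of the Euclidean norms of the blocks approximates $\|\cdot\|_p$ with distortion $b^\Delta\le r/8$. Apply (T4) to each block, with $s=\min\{p,2\}$ and failure probability $\eta/k$, and take the $\ell_p$ sum of the resulting $\ell_s$ norms. This gives distortion $r/4$ in dimension $d'=O(kL)$.

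For $p\in\{1,\infty\}$, we have $1/\Delta=2$, so $d'=O(ML)$. For $1<p<2$, the target is $\ell_p^{d'}$, and we compose with an independent copy of Case~2 at distortion $2$. The total distortion is at most $r/2$. The dimension is $O(L^3(kL)^{1/p})=O(ML^4)$, because $1/(p\Delta)=2/(2-p)$. In all cases, rescaling the norm gives (\ref{eq:DJL}).
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:DJL} with $\eta=n^{-3}$, and let $\Psi$ be the dual of $\|\cdot\|_Y$. With probability at least $1-1/n$, the event in (\ref{eq:DJL}) holds for all nonzero within-cluster differences and all centroid differences, as there are at most $n^2$ of them. For every finite positive $\gamma\in[r\gamma_{\min},\gamma_{\max}]$, we then have
\begin{align*}
N(a_i-a_j)&\le r\|a_i-a_j\|_p\le\gamma\big(n_\alpha w_{ij}-\mu_{ij}^{(\alpha)}\big),\\
N(a^{(\alpha)}-a^{(\beta)})&>\|a^{(\alpha)}-a^{(\beta)}\|_p\ge\gamma\big(\bar w^{(\alpha)}+\bar w^{(\beta)}\big).
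\end{align*}
Lemma~\ref{lem:suff} gives perfect recovery.
\end{proof}

\begin{corollary}\label{cor:DJL}
Let $p\ne2$ and $\eta\le1/(6d)$. Any random matrix and random norm that satisfy (\ref{eq:DJL}) for every $x\ne0$ have $m\ge c_pM$.
\end{corollary}

\begin{proof}
We may assume $d\ge6$. For unit vectors $x_1,\dots,x_s,y$ with $s\le2d$, a union bound gives $N(y)>1$ and $\max_jN(x_j)\le r$ with probability at least $1/2$. So the conclusion of Lemma~\ref{lem:test} holds with $n=8d$. This conclusion is the only consequence of validity used in the lower bound.
\end{proof}

\begin{remark}
We record some consequences and the scope of these results.
\begin{enumerate}
\item For $q=1$ and $q=\infty$, the optimal dimension is $1+d/r^2$ up to logarithms. For these two values and for $q\le3/2$, the lower bound comes from the argument of \citet{LMN05}. For all other $q\ne2$, Theorem~\ref{thm:lower} is polynomially stronger. At $q=3$ and fixed $r$, for example, it raises $d^{1/3}$ to the correct order $d^{2/3}$.
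\item At constant distortion and $d^{-O(1)}\le\eta\le1/(6d)$, Theorem~\ref{thm:DJL} and Corollary~\ref{cor:DJL} give the exponent $\max\{1/p,1-2/p\}$ for norm estimators. The nonconvex estimators cited in the introduction attain $\max\{0,1-2/p\}$. The two exponents agree exactly when $p\ge3$.
\item The constants depend on $q$ and degenerate as $q\to2$. The jump of the exponent at $q=2$ is a statement about fixed $q$ and growing $d$.
\item The upper bound holds for all $n\ge2$, with $\log^4(nd)$ in place of $\log^4n$. For $8\le n<8d$ and fixed $r$, restricting to $\lfloor n/8\rfloor$ coordinates gives $m^*_q=\Omega(n^{\max\{2/q-1,\,1-1/q\}})$. Thus logarithmic dimension is impossible in that range as well, although our bounds need not match there.
\end{enumerate}
\end{remark}

\section{Conclusion and Future Works}\label{sec:concl}

We showed that $q=2$ is the only value for which the logarithmic embedding dimension of \citet{WYMZS25} can hold. For every other $q$ and all $n\ge8d$, we found the optimal dimension as a function of $d$ and the separation ratio $r\ge1+\epsilon$, up to a factor $O(\log^4n)$, over all random linear maps and all penalty norms.

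The exact logarithmic factor and the optimal order for $n\ll d$ remain open. Our study is theoretical, and we report no numerical experiments. The penalties constructed here have explicit dual balls, so their proximal maps reduce to projections onto those balls. It would be useful to know when the smaller dimension outweighs the cost of these projections in existing solvers.

\end{document}
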